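# A CHARACTERIZATION OF HILBERT SPACES AMONG SMOOTH AND UNIFORMLY CONVEX SPACES BY THE KOHSAKA–TAKAHASHI ITERATIVE SEQUENCE

Claude

*Autonomous unpublished manuscript*

We construct one choice of parameters for which the Kohsaka–Takahashi proximal point algorithm converges strongly in every Hilbert space, for every maximal monotone operator having a zero, and fails in every other smooth and uniformly convex Banach space. In each such space, some affine operator of rank two and some initial point produce a sequence with no weak limit. The parameters can be chosen with $\alpha_n=r_n^2$. Alternatively, any weights with $\alpha_n\to0$ and $\sum\alpha_n=\infty$ can be prescribed. We then find the sharp exponent $q$ in the sufficient condition $\alpha_n=o(r_n^q)$ for $L^p$, $1<p<\infty$, $p\ne2$.

## 1. Introduction

Let $E$ be a smooth and uniformly convex real Banach space with duality mapping $J$, and let $T\subset E\times E^*$ be maximal monotone, with resolvents $J_r=(J+rT)^{-1}J$. To approximate a zero of $T$, Kohsaka and Takahashi [11] introduced the sequence given by $x_1=x\in E$ and

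$$x_{n+1}=J^{-1}\big(\alpha_nJx+(1-\alpha_n)JJ_{r_n}x_n\big)\quad(n=1,2,\dots),\tag{1.1}$$

where $r_n>0$ and

$$\alpha_n\in[0,1],\qquad \lim_{n\to\infty}\alpha_n=0,\qquad\sum_{n=1}^\infty\alpha_n=\infty.\tag{1.2}$$

We call the pair $(\{\alpha_n\},\{r_n\})$ *admissible for $E$* if, for every maximal monotone $T$ with $T^{-1}0\neq\emptyset$ and every $x\in E$, the sequence (1.1) converges strongly to the generalized projection of $x$ onto $T^{-1}0$. Their result reads as follows.

**Theorem 1.1** (Kohsaka and Takahashi [11]). *A pair satisfying (1.2) and $r_n\to\infty$ is admissible for every smooth and uniformly convex Banach space.*

These are exactly the parameter conditions of the Hilbert space theorem of Kamimura and Takahashi [10]. Later improvements kept this parallel. The condition $\liminf r_n>0$ suffices in Hilbert spaces; see Wang and Cui [14]. It also suffices for (1.1) under an additional uniformity assumption on the smoothness of the norm; see Aoyama, Kimura, and Kohsaka [1]. On the negative side, Cominetti, Peypouquet, and Sorin [6] showed that a continuous-time analogue can diverge for irregular parameters. Their example lies in the Euclidean plane, so it does not distinguish Hilbert spaces from other spaces.

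It is therefore natural to ask for which spaces $E$ the parallel is complete, in the sense that every pair admissible for all Hilbert spaces is admissible for $E$. We show that this happens only when the norm of $E$ comes from an inner product. Moreover, a single pair excludes all other spaces at once (Theorem 4.5). It can be chosen in either of two ways:

1. $\alpha_n=r_n^2$ for all $n$;
2. $\{\alpha_n\}$ is any prescribed sequence satisfying (1.2), such as $1/(n+1)$, and $\alpha_n/r_n\to0$.

In both cases $\{r_n\}$ tends to zero and is not monotone. The operator and the initial point causing the failure depend on $E$, but $0\in Tv$ is always just a system of two linear equations. The first choice is optimal in size: under (1.2), the condition $\alpha_n=o(r_n^2)$ implies admissibility for every $L^p$ with $2\le p<\infty$ (Theorem 5.1).

For a skew operator of rank two, (1.1) is a discretized planar oscillator which receives small kicks from the anchor $x$. In a non-Hilbert space the oscillator can be chosen so that its period depends on its amplitude. The initial point can then control the phases of all late kicks. In a Hilbert space, suitably irregular kicks average out for every operator.

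The Hamiltonian form of such dynamics is known from zero-sum games [3], and the stretching mechanism is that of the kicked rotor [5, 2]. Sensitivity of non-Euclidean mirror descent to its initial point is studied in [13]. Here the mechanism has to work for an arbitrary $C^1$ norm, with parameters fixed before the norm is given.

Section 3 treats Hilbert spaces and Section 4 treats all other spaces. Section 5 deals with $L^p$, convex minimization, and variational inequalities.

## 2. Preliminaries

Throughout, $E$ is smooth and uniformly convex. Thus $E$ is reflexive, $E^*$ is smooth and strictly convex, and $J^{-1}$ is the Gâteaux derivative of $\|\cdot\|^2/2$ on $E^*$. Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. The *generalized projection* of $x$ onto $T^{-1}0$ is the minimizer of $\phi(\cdot,x)$ on that set.

The following facts are contained in [11, Lemma 2.3, (3.2), (3.9), (3.14), (3.19)]. Their proofs use no condition on $\{r_n\}\subset(0,\infty)$.

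**Lemma 2.1** ([11]). *Assume (1.2) and $T^{-1}0\ne\emptyset$. Let $\bar x$ be the generalized projection of $x$ onto $T^{-1}0$, and put $y_n=J_{r_n}x_n$ and $y_n^*=(Jx_n-Jy_n)/r_n\in Ty_n$. Then $\{x_n\}$ and $\{y_n\}$ are bounded, $\|x_{n+1}-y_n\|\to0$, and*

$$\langle v-\bar x,Jx-J\bar x\rangle\le0\quad(v\in T^{-1}0),\tag{2.1}$$

$$\phi(\bar x,x_n)-\phi(\bar x,y_n)=\phi(y_n,x_n)+2r_n\langle y_n-\bar x,y_n^*\rangle,\tag{2.2}$$

$$\phi(\bar x,x_{n+1})\le(1-\alpha_n)\phi(\bar x,y_n)+2\alpha_n\langle x_{n+1}-\bar x,Jx-J\bar x\rangle.\tag{2.3}$$

**Lemma 2.2** (Xu [15]). *Let $s_j\ge0$ satisfy $s_{j+1}\le(1-\mu_j)s_j+\mu_jt_j+\varepsilon_j$, where $\mu_j\in[0,1]$, $\sum\mu_j=\infty$, $\limsup t_j\le0$, $\varepsilon_j\ge0$, and $\sum\varepsilon_j<\infty$. Then $s_j\to0$.*

We now describe the parameters. For an integer $m\ge2$, put

$$\beta=m^{-12},\qquad\rho=m^{-29}.$$

A *cycle of order $m$* is a finite interval of indices consisting of two consecutive parts:

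1. a *drift* of $N$ indices, where $m^{42}\le N\le m^{45}$, on which $r_n=\rho$ and $\alpha_n\le\rho^2$;
2. a *pulse*, over which $\beta\le\sum\alpha_n\le(1+1/m)\beta$ and $\sum r_n\le\sqrt\beta$.

The duration $\Delta=N\rho$ of the drift satisfies

$$m^{13}\le\Delta\le m^{16},\qquad\beta\Delta\ge m,\qquad\sum_{\rm drift}\alpha_n\le\rho\Delta\le\frac\beta m.\tag{2.4}$$

A pair is *pulsed* if, after a finite initial segment, $\mathbb N$ is divided into consecutive cycles of orders $m_1\le m_2\le\cdots$, and infinitely many $k$ are *isolated*, meaning that

$$m_k\ge m_{k-1}^{50},\qquad m_{k+1}\ge m_k^{50}.\tag{2.5}$$

We write $\beta_k,\rho_k,\Delta_k$ for the quantities belonging to the $k$th cycle. The letters $c$ and $C$ denote positive constants which may change from line to line.

## 3. Strong convergence theorem in a Hilbert space

We first choose the lengths of the drifts.

**Lemma 3.1.** *Let $m$ be sufficiently large and let $L=m^{45}$. There are integers $0=n_0<n_1<\dots<n_m=L$ with $n_j-n_{j-1}\ge m^{42}$ such that*

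$$\sup_{\theta\in\mathbb R}\Big|\frac1m\sum_{j=1}^me^{in_j\theta}-\frac1L\sum_{n=1}^Le^{in\theta}\Big|\le m^{-1/3}.\tag{3.1}$$

*Proof.* Choose $m-1$ points independently and uniformly from $\{1,\dots,L\}$. With probability at least $1-2/m$, these points together with $0$ and $L$ have mutual distances at least $m^{42}$.

By Hoeffding's inequality [8], the mean of $m-1$ independent variables in $[-1,1]$ deviates from its expectation by more than $t$ with probability at most $2e^{-(m-1)t^2/2}$. Fix $\theta$ and apply this to real and imaginary parts. The sample mean of $e^{in\theta}$ is within $m^{-1/3}/2$ of $L^{-1}\sum_{n\le L}e^{in\theta}$, except with probability at most $4e^{-cm^{1/3}}$. With probability tending to one, this holds simultaneously at $L^2$ equally spaced points of $[0,2\pi)$.

The difference of the two means is $2L$-Lipschitz in $\theta$, and adjoining the point $L$ changes the sample mean by at most $2/m$. Hence (3.1) holds for large $m$. □

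We fix such integers for each large $m$. The next lemma transfers (3.1) to nonlinear orbits. As in the nonlinear ergodic theory originating with Baillon [4], the point is that distances along an orbit are monotone.

**Lemma 3.2.** *Let $Q$ be a nonexpansive mapping on a Hilbert space with $Q0=0$, and let $v_i=Q^iv_0$. Put*

$$\tilde v=\frac1{m^2}\sum_{l=0}^{m-1}\sum_{j=1}^mv_{lL+n_j},\qquad\hat v=\frac1{mL}\sum_{i=1}^{mL}v_i.$$

*Then $\|\tilde v-\hat v\|^2\le(2m^{-2/3}+8/m)\|v_0\|^2$.*

*Proof.* For $1\le n\le L$, let $c_n=1/m-1/L$ if $n\in\{n_1,\dots,n_m\}$, and $c_n=-1/L$ otherwise. Then $\sum c_n=0$ and $\sum|c_n|\le2$. For integers $t\ge0$,

$$W(t):=\Big\|\sum_nc_nv_{t+n}\Big\|^2=-\frac12\sum_{n,n'}c_nc_{n'}\|v_{t+n}-v_{t+n'}\|^2.$$

Each squared distance on the right is nonincreasing in $t$ and at most $4\|v_0\|^2$. So the total variation of $W$ is at most $8\|v_0\|^2$.

Plancherel's identity for the finite sequence $v_1,\dots,v_{(m+1)L}$, together with (3.1), gives

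$$\sum_{t=0}^{mL-1}W(t)\le m^{-2/3}(m+1)L\|v_0\|^2.$$

Comparing $W(lL)$ with the mean of $W$ over $[lL,(l+1)L)$, we obtain

$$\|\tilde v-\hat v\|^2\le\frac1m\sum_{l=0}^{m-1}W(lL)\le\frac1{mL}\sum_{t=0}^{mL-1}W(t)+\frac8m\|v_0\|^2.$$

The assertion follows. □

A *train of order $m$* consists of $m^2$ consecutive cycles of order $m$ whose drift lengths are the list $n_1-n_0,\dots,n_m-n_{m-1}$, repeated $m$ times.

**Theorem 3.3.** *Let a pair satisfy (1.2). Suppose that $\mathbb N$ contains disjoint trains whose orders tend to infinity, and that the sum of $\alpha_n$ over all remaining indices is finite. Then the pair is admissible for every Hilbert space.*

*Proof.* After a translation we may assume $\bar x=0$. Then $\|y_n\|\le\|x_n\|\le\|x\|$, and

$$\|x_{n+1}\|^2\le\|x_n\|^2+\alpha_n\|x\|^2,\qquad\|x_{n+1}\|^2\le(1-\alpha_n)\|x_n\|^2+2\alpha_n\langle x_{n+1},x\rangle.\tag{3.2}$$

Consider a train of order $m$, and put $\mu=m^2\beta=m^{-10}$. The sum of $\alpha_n$ over the train lies in $[\mu,(1+2/m)\mu]$. Let $v_0$ and $v'$ be the iterates entering and leaving the train. We claim that, along the sequence of trains,

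$$\|v'\|^2\le(1-\mu)\|v_0\|^2+o(\mu).\tag{3.3}$$

We may assume $\|v'\|^2>(1-\mu)\|v_0\|^2$. The first inequality in (3.2) then gives

$$\|x_n\|^2\ge\|v_0\|^2-C\mu\tag{3.4}$$

throughout the train.

Put $v_i=J_\rho^iv_0$ and $v_i^*=(v_{i-1}-v_i)/\rho\in Tv_i$. Since $J_\rho$ is firmly nonexpansive, $\|v_i^*\|$ is nonincreasing and $\rho^2\|v_i^*\|^2\le\|v_{i-1}\|^2-\|v_i\|^2$. The iterate leaving the first drift is within $C\mu$ of $v_{n_1}$. Hence (3.4) yields

$$n_1\rho^2\|v_{n_1}^*\|^2\le\|v_0\|^2-\|v_{n_1}\|^2\le C\mu.$$

As $n_1\rho^2\ge m^{-16}$, we have $\|v_i^*\|\le Cm^3$ for $i\ge n_1$. Since $v_i=J_r(v_i+rv_i^*)$, it follows that

$$\|J_rz-v_i\|\le\|z-v_i\|+Cm^3r\quad(i\ge n_1,\ r>0,\ z\in E).$$

The sum of $r_n$ over all pulses of the train is at most $m^{-4}$. Also, each averaging with $x$ moves a point by at most $2\alpha_n\|x\|$. Therefore an iterate preceded by exactly $i$ drift steps of the train lies within $C/m$ of $v_i$. The pulses occur at $i=lL+n_j$, so

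$$\sum_{\rm train}\alpha_n\langle x_{n+1},x\rangle=\mu\big(\langle\tilde v,x\rangle+O(1/m)\big)=\mu\big(\langle\hat v,x\rangle+o(1)\big)\tag{3.5}$$

by (2.4) and Lemma 3.2.

We next use the usual ergodic argument for proximal sequences [12]. For $(z,z^*)\in T$, monotonicity gives

$$\|v_{i-1}-z\|^2-\|v_i-z\|^2\ge2\rho\langle v_i-z,z^*\rangle.$$

Summing, we get $\langle\hat v-z,z^*\rangle\le\|v_0-z\|^2/(2mL\rho)\to0$. By maximality, every weak cluster point of the means $\hat v$ is a zero of $T$. Thus $\limsup\langle\hat v,x\rangle\le0$ by (2.1). Summing the second inequality in (3.2) over the train and using (3.4) and (3.5), we obtain (3.3).

The numbers $\mu$ have infinite sum. By (3.2), the increases of $\|x_n\|^2$ between trains have finite sum. Lemma 2.2 shows that the iterates entering the trains tend to $0$. The first inequality in (3.2) then gives $x_n\to0$. □

## 4. Nonconvergence theorem

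On $\mathbb R^2$ we write $z\cdot w$ for the scalar product, $|z|$ for the Euclidean norm, and $R(z_1,z_2)=(-z_2,z_1)$. The first lemma is where the absence of an inner product is used. It is a simple relative of the results on exact saddlepoint approximations [7].

**Lemma 4.1.** *Let $F$ be half the square of a norm on $\mathbb R^2$ which does not come from an inner product, and let $F^*$ be its convex conjugate. For $b\in\mathbb R^2$ put*

$$H_b(z)=F(z)-b\cdot z+F^*(b),\qquad A_b(h)=\operatorname{area}\{H_b\le h\}.$$

*Then, for some $b$, the ratio $A_b(h)/h$ is not constant on $(0,\infty)$.*

*Proof.* As $h\to\infty$, we have $h^{-1}H_b(\sqrt h\,z)\to F(z)$, and the sets $h^{-1/2}\{H_b\le h\}$ stay bounded. Hence $A_b(h)/h\to c_0:=\operatorname{area}\{F\le1\}$.

If the assertion fails, then $A_b(h)=c_0h$ for all $b$ and $h$. Since $H_b\ge0$,

$$\int_{\mathbb R^2}e^{-H_b(z)}\,dz=\int_0^\infty A_b(h)e^{-h}\,dh=c_0.$$

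This says that

$$F^*(b)=\log\Big(\frac1{c_0}\int_{\mathbb R^2}e^{b\cdot z-F(z)}\,dz\Big).$$

So $F^*$ is $C^\infty$ on all of $\mathbb R^2$. Being homogeneous of degree two, it equals its second-order Taylor polynomial at the origin. Then $F=F^{**}$ is also a quadratic form, a contradiction. □

In the next two lemmas, $H:\mathbb R^2\to[0,\infty)$ is strictly convex and $C^1$, with $H(0)=0$. Its sublevel sets are compact, and $z\cdot\nabla H(z)\ge H(z)$. Thus the curve $\{H=h\}$, $h>0$, has a polar equation $|z|=s(h,\theta)$, where $s$ is $C^1$ and is increasing and concave in $h$. Put $a=s^2/2$ and $a_h=\partial a/\partial h$. Then

$$a_h(H(z),\arg z)=\frac{|z|^2}{z\cdot\nabla H(z)},\qquad\tau(h):=\int_0^{2\pi}a_h(h,\theta)\,d\theta=\frac d{dh}\operatorname{area}\{H\le h\}.\tag{4.1}$$

The number $\tau(h)$ is the period of the motion $\dot z=R\nabla H(z)$ at level $h$. Since $a_h=ss_h$ and $s_h$ is nonincreasing in $h$, on each compact interval of positive levels we have

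$$a_h(h_2,\theta)\le a_h(h_1,\theta)+C(h_2-h_1)\quad(h_1\le h_2).\tag{4.2}$$

For $0<\sigma\le\lambda$, a *$(\sigma,\lambda)$-chain of duration $t=N\sigma$* is a sequence $w_0,\dots,w_N$ with

$$w_i=w_{i-1}+\sigma R\nabla H(w_i)+\xi_i,\qquad|\xi_i|\le\lambda\sigma.\tag{4.3}$$

Its *total angle* $\Theta$ is the increment of the argument along the polygon $w_0w_1\cdots w_N$.

**Lemma 4.2.** *For each $h_0>0$ there is $C_0\ge1$ with the following property. If $|H(w_0)-h_0|\le h_0/4$ and $\lambda(t+1)$ is sufficiently small, then*

$$|H(w_i)-H(w_0)|\le C_0\lambda(t+1)\quad(i\le N),\qquad t/C_0\le\Theta\le C_0t.\tag{4.4}$$

*Moreover, the successive arguments $\theta_i$ of $w_i$ satisfy*

$$a_h(H(w_i),\theta_i)(\theta_i-\theta_{i-1})=\sigma(1+O(\lambda)).\tag{4.5}$$

*Proof.* Put $g_i=\nabla H(w_i)$. We prove the first estimate by induction; suppose it holds for $i<j$. Since $w_{i-1}+\xi_i-w_i$ is orthogonal to $g_i$, convexity gives $H(w_i)\le H(w_{i-1}+\xi_i)$. So $w_0,\dots,w_j$ lie in a fixed bounded set, and $|w_i-w_{i-1}|\le C\sigma$ for $i\le j$. Consequently they all lie in $\Omega=\{h_0/2\le H\le2h_0\}$. On $\Omega$, the quantities $|z|$, $|\nabla H(z)|$, and $z\cdot\nabla H(z)$ are bounded above and away from zero.

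Let $\psi_i$ be the argument of $g_i$ with $|\psi_i-\theta_i|<\pi/2$. By uniform continuity, $|\psi_i-\psi_{i-1}|\le\pi/2$ when $\lambda$ is small. Put

$$D_i=(Rg_{i-1})\cdot g_i=|g_{i-1}||g_i|\sin(\psi_i-\psi_{i-1}).$$

The gradient inequalities for $H$ at $w_i$ and at $w_{i-1}$, combined with (4.3), give

$$-C\lambda\sigma\le H(w_{i-1})-H(w_i)\le\sigma D_i+C\lambda\sigma.\tag{4.6}$$

In particular, $\psi_i-\psi_{i-1}\ge-C\lambda$. Since $|\theta_j-\theta_0|\le Ct$,

$$\sum_{i\le j}|\psi_i-\psi_{i-1}|\le\psi_j-\psi_0+C\lambda N\le C(t+1+\lambda N).$$

Summing (4.6) gives $|H(w_j)-H(w_0)|\le C\lambda(t+1)$, with $C$ depending only on $H$ and $\Omega$. This closes the induction.

Finally, (4.3) yields

$$|w_{i-1}||w_i|\sin(\theta_i-\theta_{i-1})=\det(w_{i-1},w_i)=\sigma\,w_i\cdot g_i+O(\lambda\sigma).$$

Together with (4.1) and $|w_i-w_{i-1}|\le C\sigma$, this proves (4.5). The bounds for $\Theta$ follow by summation. □

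**Lemma 4.3.** *If $\tau$ is not constant, there is $h_0>0$ with the following property. Whenever $\varepsilon$, $1/(\varepsilon t)$, and $\lambda t/\varepsilon$ are positive and sufficiently small, there are levels $h',h''\in[h_0-\varepsilon,h_0+\varepsilon]$ such that any two $(\sigma,\lambda)$-chains of duration $t$ starting at these levels have total angles satisfying $\Theta''-\Theta'\ge8\pi$.*

*Proof.* Start with a compact interval in $(0,\infty)$ at whose endpoints $\tau$ takes different values. Bisect it repeatedly, always keeping a half on which the absolute difference quotient of $\tau$ does not decrease. Let $h_0$ be the common point. There is then $\gamma>0$ such that, for every small $\varepsilon$, some $h^+,h^-\in[h_0-\varepsilon/2,h_0+\varepsilon/2]$ satisfy

$$\tau(h^+)-\tau(h^-)\ge\gamma\varepsilon.\tag{4.7}$$

Put $\eta=(\lambda t\varepsilon)^{1/2}$. As the three quantities in the statement tend to zero,

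$$\lambda(t+1)=o(\eta),\qquad\eta+\lambda/\eta+1/t=o(\varepsilon).$$

Take $h'=h^+-2\eta$ and $h''=h^-+2\eta$.

By (4.4), a chain starting at level $h'$ stays at levels in $[h^+-3\eta,h^+-\eta]$. The function

$$G(\theta)=\frac{a(h^+,\theta)-a(h^+-\eta,\theta)}\eta$$

is $2\pi$-periodic, bounded by $C$, and $(C/\eta)$-Lipschitz. By (4.2),

$$a_h(H(w_i),\theta_i)\ge G(\theta_i)-C\eta,\qquad\int_0^{2\pi}G(\theta)\,d\theta\ge\tau(h^+)-C\eta.$$

By (4.5), $0<\theta_i-\theta_{i-1}\le C\lambda$. Summing (4.5) and comparing the Riemann sum of $G$ with its integral, we obtain

$$t(1+C\lambda)\ge\frac{\Theta'}{2\pi}\tau(h^+)-C-C\Theta'(\eta+\lambda/\eta).$$

As $\Theta'$ is comparable with $t$, this gives $2\pi t/\Theta'\ge\tau(h^+)-o(\varepsilon)$.

A chain starting at level $h''$ stays at levels in $[h^-+\eta,h^-+3\eta]$. With the difference quotient of $a$ over $[h^-,h^-+\eta]$, inequality (4.2) gives the corresponding upper bounds, and hence $2\pi t/\Theta''\le\tau(h^-)+o(\varepsilon)$. Now (4.7) and (4.4) imply $\Theta''-\Theta'\ge c\varepsilon t$, which tends to infinity. □

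We can now construct the divergent sequence.

**Theorem 4.4.** *Let $(\{\alpha_n\},\{r_n\})$ be a pulsed pair, and let $E$ be a smooth and uniformly convex Banach space which is not a Hilbert space. There are linearly independent $f_1,f_2\in E^*$, numbers $b_1,b_2\in\mathbb R$ and $\kappa>0$, and $x\in E$ such that*

$$Ty=\kappa\big[(\langle y,f_2\rangle-b_2)f_1-(\langle y,f_1\rangle-b_1)f_2\big]\tag{4.8}$$

*is maximal monotone and has a zero, but the sequence (1.1) does not converge weakly, and $\liminf\|Tx_n\|>0$.*

*Proof.* We first reduce the problem to the plane. By the Jordan–von Neumann theorem [9], the parallelogram law fails on the span of some linearly independent $f_1,f_2\in E^*$. Define

$$\iota z=z_1f_1+z_2f_2,\qquad\iota^*y=(\langle y,f_1\rangle,\langle y,f_2\rangle),\qquad F(z)=\tfrac12\|\iota z\|^2.$$

Then $F$ is strictly convex and $C^1$, with $\nabla F=\iota^*J^{-1}\iota$. Choose $b$ by Lemma 4.1 and put $H=H_b$.

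The operator (4.8) is $Ty=-\kappa\iota R(\iota^*y-b)$. It is everywhere defined, continuous, and monotone, hence maximal monotone. It has a zero because $\iota^*$ is onto. If $Jx=\iota u$, then by induction $Jx_n=\iota z_n$ and $Jy_n=\iota w_n$, where $z_1=u$ and

$$w_n=z_n+\kappa r_nR\nabla H(w_n),\qquad z_{n+1}=w_n+\alpha_n(u-w_n).\tag{4.9}$$

By convexity,

$$H(w_n)\le H(z_n)\le H(u).\tag{4.10}$$

The first equation in (4.9) determines $w_n$ uniquely, since $\nabla H$ is strictly monotone. Uniqueness and (4.10) imply that each $z_n$ and $w_n$ depends continuously on $u$.

Translate the coordinates so that the minimizer of $H$ is the origin. Then $H(0)=0$, and $\tau$ is not constant by the choice of $b$. Let $h_0$ be given by Lemma 4.3, and let $e$ be a point of $\Gamma=\{H=h_0\}$ nearest to the origin. A rotation and a dilation preserve the form of (4.9), and multiply $\kappa$ and $\tau$ by a fixed positive constant. So we may assume $e=(1,0)$. The unit disc then lies in $\{H\le h_0\}$, and $\nabla H(e)=\nu e$ with $\nu>0$.

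Let $C_0$ be as in Lemma 4.2, and let $\Lambda>1$ be a constant to be fixed below. For a large isolated $k$, we take

$$\kappa=\frac1{C_0\Delta_k},\qquad u=(1+\delta,0),\qquad\delta\in I:=[\beta_k/\Lambda,\Lambda\beta_k].$$

By (2.4), $m_k^{-16}/C_0\le\kappa\le\beta_k/m_k$. From now on, $o(\cdot)$ refers to $k\to\infty$ with $\Lambda$ fixed, uniformly in $\delta\in I$ and in the cycle number $l\ge k$. The constants $c,C$ do not depend on $k,l,\delta$, or $\Lambda$. For large $k$ we have $H(u)\le2h_0$, and so

$$|w_n-z_n|\le C\kappa r_n,\qquad|z_{n+1}-w_n|\le C\alpha_n.\tag{4.11}$$

Let $Z_l$ and $Z_l'$ be the values of $z_n$ at the first index of the $l$th drift and of the $l$th pulse, respectively. They are continuous functions of $\delta$. The point $Z_l$, followed by the points $w_n$ of the $l$th drift, is a chain with

$$\sigma_l=\kappa\rho_l,\qquad\lambda_l=C\rho_l/\kappa,\qquad t_l=\kappa\Delta_l.$$

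Its last point is within $C\rho_l^2$ of $Z_l'$. For $l\ge k$ we have $t_l\ge1/C_0$, and hence

$$\lambda_l(t_l+1)\le C\rho_l\Delta_l\le C\beta_l/m_l.\tag{4.12}$$

For $l>k$, put $\varepsilon_l=\beta_k^2\beta_l$. We shall find $\delta$ such that $|H(Z_l)-h_0|\le\varepsilon_l$ for all $l>k$.

*Step 1: a pulse away from $e$ lowers the level.* Let $\Gamma_0=\{z\in\Gamma:C_0^{-2}\le\arg z\le\pi\}$. By strict convexity, $\nabla H(z)\cdot(e-z)<0$ on this compact arc. Suppose that $l\ge k$ and $\operatorname{dist}(Z_l',\Gamma_0)=o(1)$. By (4.11), all points of the pulse are within $o(1)$ of $Z_l'$. Hence, on the pulse,

$$H(z_{n+1})-H(w_n)\le\alpha_n\nabla H(z_{n+1})\cdot(u-w_n)\le-c\alpha_n.$$

Together with (4.10), this gives

$$H(Z_{l+1})\le H(Z_l')-c\beta_l.\tag{4.13}$$

*Step 2: a pulse at $e$ raises the level.* Suppose that $l>k$, $\arg Z_l'\in2\pi\mathbb Z$, and $|H(Z_l')-h_0|\le2\varepsilon_l$. We show that

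$$H(Z_{l+1})\ge h_0+\varepsilon_l.\tag{4.14}$$

Write a point near $e$ as $w=(1+X,Y)$, and let $v=(\cos\psi,\sin\psi)$ be the direction of $\nabla H(w)$. Since $H(v)\le h_0$ and $H(w)\ge h_0+\nu X$, we have $\nabla H(w)\cdot(v-w)\le\nu|X|$. Dividing by $|\nabla H(w)|$, we get

$$\tfrac12\sin^2\psi\le1-\cos\psi\le C|X|+|Y||\sin\psi|.$$

Therefore

$$|\partial_2H(w)|\le C\big(\sqrt{|X|}+|Y|\big).\tag{4.15}$$

The pulse starts with $Y=0$ and $|X|\le C\varepsilon_l$, and it stays near $e$ by (4.11). Over the pulse, $\sum\kappa r_n\le\kappa\sqrt{\beta_l}\le\sqrt{\varepsilon_l}$. An averaging step replaces $(X,Y)$ by $((1-\alpha_n)X+\alpha_n\delta,(1-\alpha_n)Y)$. In particular, $|Y|\le C\sqrt{\varepsilon_l}$ throughout.

A resolvent step changes $X$ by $-\kappa r_n\partial_2H(w_n)$. Let $B$ be the sum of the absolute values of these changes, and let $X^*$ be the largest value of $|X|$ during the pulse. By (4.15),

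$$B\le C\big(\sqrt{\varepsilon_lX^*}+\varepsilon_l\big),\qquad X^*\le C\varepsilon_l+2\delta\beta_l+B.$$

Since $\varepsilon_l=o(\delta\beta_l)$, these inequalities give $X^*\le C\delta\beta_l$ and $B=o(\delta\beta_l)$. Thus, at the end of the pulse,

$$X\ge\delta\big(1-\exp(-\beta_l)\big)-C\varepsilon_l-B\ge\delta\beta_l/3.$$

Now (4.14) follows from $H(w)\ge h_0+\nu X$.

*Step 3: the first $k$ cycles.* By (4.9) and (4.11),

$$|z_{n+1}-u|\le(1-\alpha_n)|z_n-u|+C\kappa r_n.$$

So $|Z_1-u|\le C\kappa$, and for every $j$,

$$|Z_{j+1}-u|\le(1-\beta_j/2)|Z_j-u|+C\kappa\Delta_j.$$

By induction and (2.5),

$$|Z_k-u|\le C\kappa\max_{j<k}\frac{\Delta_j}{\beta_j}\le C\frac{\beta_k}{m_k}m_{k-1}^{28}=o(\beta_k).$$

Since $t_k=1/C_0$, Lemma 4.2 and (4.12) give

$$H(Z_k')=h_0+\nu\delta+o(\beta_k),\qquad C_0^{-2}-o(1)\le\arg Z_k'\le1+o(1).$$

Step 1 applies to this pulse. Using also (4.11) for the lower bound, we obtain

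$$\nu\delta-C\beta_k\le H(Z_{k+1})-h_0\le\nu\delta-c\beta_k.$$

Fix $\Lambda$ so large that $H(Z_{k+1})-h_0$ is at most $-c\beta_k/2$ at the left endpoint of $I$ and at least $\beta_k$ at the right endpoint.

Recall that if the range of a continuous real function on a compact interval contains a compact interval $K$, then some compact subinterval is mapped exactly onto $K$. Hence, for $l=k+1$, there is a compact interval $I_l\subset I$ with the following property.

$(\mathrm P_l)$ The range of $H(Z_l)$ on $I_l$ is $[h_0-\varepsilon_l,h_0+\varepsilon_l]$, and a continuous argument of $Z_l$ has oscillation at most $2\pi$ on $I_l$.

*Step 4: induction.* Assume $(\mathrm P_l)$ for some $l>k$. By (2.4), (2.5), and (4.12),

$$\varepsilon_lt_l\ge\frac{m_l}{C_0m_k^{40}}\ge\frac{m_k^{10}}{C_0},\qquad\frac{\lambda_l(t_l+1)}{\varepsilon_l}\le\frac{Cm_k^{24}}{m_l}=o(1).$$

Lemma 4.2 gives $|H(Z_l')-h_0|\le2\varepsilon_l$ on $I_l$. By Lemma 4.3, the total angle of the drift, which is continuous in $\delta$, has oscillation at least $8\pi$ on $I_l$. Thus a continuous argument of $Z_l'$ has oscillation at least $4\pi$.

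Choose a compact subinterval on which this argument ranges exactly over $[2\pi j,2\pi j+\pi]$ for some integer $j$. Where it equals $2\pi j$, Step 2 gives $H(Z_{l+1})\ge h_0+\varepsilon_l$. Where it equals $2\pi j+\pi$, Step 1 gives

$$H(Z_{l+1})\le h_0+2\varepsilon_l-c\beta_l\le h_0-\varepsilon_l.$$

The pulse moves points by $o(1)$, so the argument of $Z_{l+1}$ has oscillation at most $2\pi$ on this subinterval. Since $\varepsilon_{l+1}\le\varepsilon_l$, a further compact subinterval $I_{l+1}$ satisfies $(\mathrm P_{l+1})$.

Finally, fix an isolated $k$ large enough for all these estimates, and take $\delta\in\bigcap_{l>k}I_l$. By (4.4), (4.11), and (4.12), we have $H(z_n)\to h_0$. Every late drift makes a full turn around the origin, in steps whose lengths tend to zero. So the set of cluster points of $\{z_n\}$ is the whole curve $\Gamma$.

In the original coordinates, $\iota^*x_n-b=\nabla H(z_n)$, and $\nabla H$ is continuous, injective, and nonzero on $\Gamma$. Hence $\{\iota^*x_n\}$ diverges and $\liminf\|Tx_n\|>0$. □

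Combining Theorems 3.3 and 4.4 gives the main result.

**Theorem 4.5.** *Each of the following pairs is admissible for a smooth and uniformly convex Banach space $E$ if and only if $E$ is a Hilbert space:*

1. *$(\{r_n^2\},\{r_n\})$, for a suitable sequence $\{r_n\}\subset(0,1)$ with $r_n\to0$ and $\sum r_n^2=\infty$;*
2. *$(\{\alpha_n\},\{r_n\})$, for any given $\{\alpha_n\}$ satisfying (1.2) and a suitable positive sequence $\{r_n\}$ with $r_n\to0$ and $\alpha_n/r_n\to0$.*

*In both cases $\{r_n\}$ is independent of $E$. If $E$ is not a Hilbert space, even weak convergence fails for some operator of the form (4.8) and some initial point.*

*Proof.* Let $M_1$ be large and put $M_{j+1}=M_j^{50}$. We build the pair in stages. For odd $j$, stage $j$ is a single cycle of order $M_j$ with drift length $M_j^{42}$. For even $j$, it consists of a positive finite number of trains of order $M_j$.

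The cycles of the odd stages $j\ge3$ are isolated, so the pair is pulsed and $r_n\to0$. The sum of $\alpha_n$ over the odd stages is finite. By Theorems 3.3 and 4.4, it remains to realize this scheme with the stated properties.

For (1), let each pulse be a single index with $r_n=\sqrt\beta$, and put $\alpha_n=r_n^2$ for all $n$. Use $M_j^{10}$ trains in each even stage $j$. Each such stage contributes at least $1$ to $\sum\alpha_n$.

For (2), put $r_n=1$ on an initial segment after which $\alpha_n\le M_2^{-58}$. In each even stage $j$, add trains until $\alpha_n\le M_{j+2}^{-58}$ for all later $n$. Then $\alpha_n\le\rho^2$ throughout every cycle.

Let each pulse be the shortest run of indices following the drift over which $\sum\alpha_n\ge\beta$. It exists by (1.2), and its sum is at most $\beta+\rho^2\le(1+1/m)\beta$. If it has $K$ indices, put $r_n=m\alpha_n+\beta/K$ on it. Then $\sum r_n\le(m+2)\beta\le\sqrt\beta$ over the pulse, and $\alpha_n/r_n\le1/m$ throughout the cycle. □

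## 5. Applications

To see how close these examples are to the range of convergence, we record two sufficient conditions. They follow from the argument of [11] by keeping the terms of (2.2) that are discarded there. The first is a discrete Banach space counterpart of the result for subdifferentials in [6].

**Theorem 5.1.** *Let $E$ be smooth and uniformly convex, let $T$ be maximal monotone with $T^{-1}0\ne\emptyset$, and assume (1.2). The sequence (1.1) converges strongly to $\bar x$ in each of the following cases:*

1. *$T=\partial f$ for a proper lower semicontinuous convex function $f$, and $\alpha_n/r_n\to0$;*
2. *for some $q\ge2$, the mapping $J$ is Hölder continuous with exponent $1/(q-1)$ on bounded sets, and $\alpha_n/r_n^q\to0$.*

*Proof.* Let $d_n\ge0$ denote the quantity in (2.2). By (2.3),

$$\phi(\bar x,x_{n+1})\le(1-\alpha_n)\phi(\bar x,x_n)+\alpha_nt_n,$$

where $t_n=0$ if $\alpha_n=0$, and otherwise

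$$t_n=2\langle x_{n+1}-\bar x,Jx-J\bar x\rangle-(1-\alpha_n)d_n/\alpha_n.$$

By Lemma 2.2, it suffices to prove $\limsup t_n\le0$.

Suppose that $t_n\ge c>0$ along a subsequence. Along it, $d_n=O(\alpha_n)$, and we may assume that $y_n$ and $x_{n+1}$ converge weakly to some $v$. Then $\langle v-\bar x,Jx-J\bar x\rangle>0$. We show that $v\in T^{-1}0$, contradicting (2.1).

In case (1), $d_n\ge2r_n(f(y_n)-f(\bar x))$. So $f(y_n)\to\min f$, and $v$ minimizes $f$.

In case (2), for $h\in E$ with $\|h\|\le1$ we have

$$0\le\phi(y_n+h,x_n)=\phi(y_n+h,y_n)+\phi(y_n,x_n)-2r_n\langle h,y_n^*\rangle.$$

Here $\phi(y_n,x_n)\le d_n$, and

$$\phi(y_n+h,y_n)\le2\langle h,J(y_n+h)-Jy_n\rangle\le C\|h\|^{q/(q-1)}.$$

Taking the supremum over $\|h\|=\alpha_n^{(q-1)/q}$ gives $r_n\|y_n^*\|\le C\alpha_n^{1/q}$. So $y_n^*\to0$ strongly along the subsequence, and maximality yields $0\in Tv$. □

For $L^p$ this condition cannot be relaxed, even among pairs that work in every Hilbert space.

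**Theorem 5.2.** *Let $E$ be an $L^p$ space of dimension at least two, where $1<p<\infty$ and $p\ne2$, and put $q=\max\{2,p/(p-1)\}$. Every pair satisfying (1.2) and $\alpha_n=o(r_n^q)$ is admissible for $E$. On the other hand, some pair satisfying (1.2) and $\alpha_n\le r_n^q$ is admissible for every Hilbert space but not for $E$.*

*Proof.* On bounded subsets of $L^p$, the mapping $J$ is Hölder continuous with exponent $\min\{1,p-1\}=1/(q-1)$; see [16]. So the first assertion follows from Theorem 5.1. For $p>2$, the second follows from Theorem 4.5(1).

Let $p<2$. In (4.8), take disjointly supported unit vectors $f_1,f_2\in L^q$, $b=0$, and $\kappa=1$. Let $Jx=f_1$. We obtain (4.9) with $H(z)=\|z\|_q^2/2$ and $u=(1,0)$.

We choose the parameters in rounds $k=k_0,k_0+1,\dots$, with $k_0$ large. Round $k$ starts at a point $\zeta_k\ne0$ with $|\arg\zeta_k|\le k^{-1/q}$, where $\zeta_{k_0}=u$. First make one step with $r=k^{-1/q}$ and $\alpha=1/k$. Its resolvent point $w=(X,Y)$ satisfies $|w-\zeta_k|\le Cr|w|$. Hence $X>0$, $|Y|\le CrX$, and $|\partial_2H(w)|\le Cr^{q-1}X$. It follows that

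$$\zeta_k=X\big(1+O(r^q),\,O(r)\big),\qquad\|\zeta_k\|_q\le(1+C/k)X.$$

After averaging with $u$, the first coordinate is therefore at least $(1-C/k)\|\zeta_k\|_q+1/k$.

Next make finitely many steps with $\alpha_n=0$ and a common value $r_n\le1/k$, until the argument is within $(k+1)^{-1/q}$ of a multiple of $2\pi$. If this common value is small enough, Lemma 4.2 shows that this happens while the norm decreases by a factor no smaller than $1-1/k$. Thus

$$\|\zeta_{k+1}\|_q\ge\Big(1-\frac Ck\Big)\|\zeta_k\|_q+\frac1{2k}.$$

By induction, $\|\zeta_k\|_q\ge\min\{1,1/(2C)\}$. So $Tx_n\not\to0$, and the pair is not admissible for $E$. It satisfies (1.2) and $\alpha_n\le r_n^q=o(r_n^2)$, so it is admissible for every Hilbert space by Theorem 5.1(2). □

Finally, the two applications treated in [11] behave differently for our parameters.

**Theorem 5.3.** *Use either pair of Theorem 4.5, and let $E$ be smooth and uniformly convex.*

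1. *For every proper lower semicontinuous convex function $f$ having a minimizer and every initial point, the sequence (1.1) with $T=\partial f$ converges strongly to a minimizer.*
2. *The iteration of [11, Theorem 4.2] converges strongly to a solution of every solvable monotone hemicontinuous variational inequality on a closed convex subset of $E$, from every initial point, if and only if $E$ is a Hilbert space.*

*Proof.* Both pairs satisfy $\alpha_n/r_n\to0$, so (1) follows from Theorem 5.1(1).

As shown in [11], the iteration in (2) for an operator $A$ on a set $C$ is (1.1) for the maximal monotone operator $A+N_C$, where $N_C$ is the normal cone. The zeros of this operator are the solutions of the variational inequality. Theorem 4.5 gives convergence in a Hilbert space. In any other space, take $C=E$ and let $A$ be the operator (4.8). □
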